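\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{An integral test on memory for the almost sure convergence\\ of forward integrals under insider trading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gains of an insider are modelled by the forward integral, which is a limit in probability. In this paper, we ask how much a strategy may remember of the past if this limit is to be almost sure. We bound the memory at lag $h$, in the sense of maximal leakage, by a nonincreasing function $\Lambda(h)$. Information held at time zero is not counted. Suppose that the Brownian motion $B$ has an absolutely continuous drift in the enlarged filtration. We prove that the limit is almost sure for every bounded strategy with memory at most $\Lambda$, provided that $\int_0^1\sqrt{\Lambda(h)/h}\,dh<\infty$. Whenever this integral diverges, the approximations oscillate between $-\infty$ and $+\infty$ for some bounded continuous strategy with memory at most $\Lambda$ in the Brownian filtration. The test covers bounded Borel feedback on a nondegenerate one-dimensional controlled diffusion with square integrable drifts. It also shows that the regularized covariation of $f(B)$ and $B$ converges almost surely for every locally square integrable $f$. When memory is unrestricted, the critical modulus of continuity is $(\log\log(1/\delta))^{-1/2}$.
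\end{abstract}

\small
\tableofcontents
\normalsize

\section{Introduction}

The forward integral was introduced in 1993 by Russo and Vallois \cite{RV93}. For a Brownian motion $B$ and a process $v$, it is the limit in probability of
\begin{equation}\label{eq:intro}
\frac1\eps\int_0^1v_s\,(B_{(s+\eps)\wedge1}-B_s)\,ds\qquad\text{as }\eps\downarrow0 .
\end{equation}
No filtration appears in this formula. For this reason, since Le\'on et al.\ \cite{LNN} and Biagini and {\O}ksendal \cite{BO}, it has been used to describe the gains of an investor who knows a random variable $L$ in advance. Le\'on, Peralta and Rodr\'iguez \cite{LPR} combine this model with a Hamilton--Jacobi--Bellman (HJB) equation, whose pointwise minimizers give the optimal controls. Such a control need not have any regularity. However, it often depends on the past only through a noisy state, and therefore it forgets. An investor observes a single trajectory, so it is natural to ask whether forgetting can replace regularity. That is, how much may a strategy remember if \eqref{eq:intro} is to converge almost surely?

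For adapted integrands with square integrable paths, \eqref{eq:intro} converges in probability to the It\^o integral (see Russo and Vallois \cite[Theorem 2]{RV07}, and Pronk and Veraar \cite{PV} for Banach spaces). The best almost sure result for general adapted integrands that we know is due to B\'erard-Bergery and Vallois \cite{BV}, and it requires H\"older continuity. For integrands $f(B)$ with $f\in L^2_{loc}(\R)$, F\"ollmer et al.\ \cite{FPS} construct the covariation $[f(B),B]$ as a limit in probability along partitions. Ananova and Cont \cite{AC} have recently obtained almost sure limits along partitions for weakly differentiable functions. For a bounded Borel feedback, the convergence of \eqref{eq:intro} in $L^2(\Omega)$ can be arbitrarily slow, so almost sure convergence cannot be deduced from a rate.

Our first goal is to answer the question above. Roughly, $v$ has memory at most $\Lambda$ if the past up to time $t$ passes at most $\Lambda(h)$ nats to the path of $v$ after time $t+h$ (Definition \ref{def:mem}). We assume that $B$ has an absolutely continuous drift in the insider's filtration. Theorem \ref{thm:main} then gives almost sure convergence for every bounded strategy with memory at most $\Lambda$, as soon as
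\begin{equation}\label{eq:test1}
\int_0^1\sqrt{\frac{\Lambda(h)}{h}}\,dh<\infty .
\end{equation}
It also gives a test for unbounded strategies such that $\int_t^{t+h}v_s^2ds=O(h^\gamma)$. Feedback on a nondegenerate one-dimensional diffusion has, after localization, memory of order $\log(1/h)$, and it passes all these tests.

Our second goal is to show that the tests are exact. For every nonincreasing $\Lambda$ that fails one of them, Theorem \ref{thm:conv} provides a strategy in the corresponding class for which \eqref{eq:intro} diverges almost surely. This strategy uses no inside information. We also determine how much regularity is needed when memory is unrestricted. For bounded strategies, a modulus of continuity $o((\log\log(1/\delta))^{-1/2})$ is sufficient, and $O((\log\log(1/\delta))^{-1/2})$ is not (Theorems \ref{thm:mod} and \ref{thm:modconv}).

Several ingredients come from other areas. Our measure of memory is a conditional form of the maximal leakage studied by Issa et al.\ \cite{IWK}. Lemma \ref{lem:spec} is a version of the spectral regularization inequality of Lifshits and Weber \cite{LW}, which grew out of Talagrand's entropy bound for ergodic averages \cite{Ta}. Together with Gaussian chaining, that bound handles deterministic integrands. For a random integrand, the nets that it provides anticipate the future, and this is the difficulty that we have to overcome. Veraar and van Winden \cite{VW} find a similar gap between deterministic and predictable integrands for stochastic convolutions. Our counterexamples adapt the binary search by which threshold functions violate the uniform martingale law of large numbers (see Littlestone \cite{Li} and Rakhlin et al.\ \cite{RST}).

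Section \ref{sec:prob} contains the framework and the definition of memory. The convergence theorems are proved in Section \ref{sec:main}, and their converses in Section \ref{sec:conv}. In Section \ref{sec:app}, we apply the test to feedback controls and to the covariation $[f(B),B]$.

\section{Statement of the problem}\label{sec:prob}

Let $B$ be a Brownian motion on a complete probability space $(\Omega,\mathcal F,P)$, with augmented filtration $\mathbf F$. Trading takes place on $[0,1]$. The investor has a filtration $\mathbf G=\{\mathcal G_t\}$ that contains $\mathbf F$ and satisfies the usual conditions. We assume throughout that
\begin{equation}\label{eq:dec}
B_t=\tilde B_t+\int_0^t\alpha_s\,ds,\qquad t\in[0,1],
\end{equation}
where $\tilde B$ is a $\mathbf G$-Brownian motion and $\alpha$ is $\mathbf G$-progressively measurable with integrable paths. The main example, as in \cite{LPR}, is $\mathcal G_t=\bigcap_{s>t}(\mathcal F_s\vee\sigma(L))$. The case $\mathbf G=\mathbf F$, $\alpha=0$ is allowed.

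A \emph{strategy} is a $\mathbf G$-progressively measurable process $v$ with paths in $L^2([0,1])$. In a wealth equation, $v$ is the amount invested multiplied by the volatility. We extend $v$ by zero and regard it as a random element of $H=L^2(\R)$, whose norm is $\|\cdot\|$. For $f\in H$ and $\eps>0$, set
$$
A_\eps f(t)=\frac1\eps\int_{t-\eps}^tf(s)\,ds,\qquad A_0f=f .
$$
The operators $A_\eps$ are contractions of $H$, and $\|A_\eps f-f\|\to0$ as $\eps\downarrow0$. The process $A_\eps v$ is adapted and absolutely continuous, so integration by parts gives
\begin{equation}\label{eq:I}
I^\eps_t(v):=\frac1\eps\int_0^tv_s\,(B_{(s+\eps)\wedge t}-B_s)\,ds=\int_0^tA_\eps v(s)\,dB_s .
\end{equation}
The first expression is jointly continuous in $(\eps,t)\in(0,1]\times[0,1]$.

\begin{defi}
A strategy $v$ with $\int_0^1|v_s\alpha_s|ds<\infty$ a.s.\ is \emph{pathwise forward integrable} on an event $\Omega'$ if
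$$
\lim_{\eps\downarrow0}\ \sup_{t\le1}\Big|I^\eps_t(v)-\int_0^tv_s\,dB_s\Big|=0\qquad\text{a.s.\ on }\Omega' .
$$
Here $\eps$ runs through all positive real numbers, and the integral is the It\^o integral in $\mathbf G$.
\end{defi}

\begin{defi}\label{def:mem}
Let $\Lambda:(0,1]\to[0,\infty)$ be nonincreasing. A strategy $v$ has \emph{memory at most $\Lambda$} on an event $\Omega'$ if the following holds whenever $0\le t<t+h\le1$. There is a $\mathcal G_0$-measurable random measure $\nu_{t,h}$ on $H$, of total mass at most $e^{\Lambda(h)}$, such that
\begin{equation}\label{eq:mem}
\E\big(\ind_{\Omega'}F(v\ind_{[t+h,1]})\,\big|\,\mathcal G_t\big)\le\int_HF\,d\nu_{t,h}\qquad\text{a.s.}
\end{equation}
for every Borel function $F:H\to[0,\infty)$.
\end{defi}

In both definitions, we omit $\Omega'$ when $\Omega'=\Omega$. This event serves only for localization.

\begin{rmk}\label{rem:mem}
\begin{itemize}
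\item[i)] Suppose that the conditional law of $v\ind_{[t+h,1]}$ given $\mathcal G_t$ is always one of $N$ fixed laws. Their sum then satisfies \eqref{eq:mem} and has mass $N$. So $e^{\Lambda(h)}$ is an effective number of pasts that the strategy can still distinguish after a delay $h$. Since $\nu_{t,h}$ may depend on $\mathcal G_0$, remembering $L$ costs nothing.
\item[ii)] By the monotone class theorem, \eqref{eq:mem} extends to nonnegative $\mathcal G_0\otimes\mathcal B(H)$-measurable functions $F$.
\end{itemize}
\end{rmk}

\section{The convergence theorem under enlargement of filtration}\label{sec:main}

In this section we use only the decomposition \eqref{eq:dec}, and not the law of $B$. Put $\Delta_k=[1-2^{-k},1-2^{-k-1}]$ for $k\ge0$. For $\gamma\in(0,1]$, we consider the following hypothesis.

\begin{itemize}
\item[($\mathbf H_\gamma$)]
\begin{itemize}
\item[i)] There is a finite random variable $K\ge0$ such that, almost surely, $\int_t^{t+h}v_s^2ds\le K^2h^\gamma$ for all $t\in\R$ and $h\in(0,1]$.
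\item[ii)] Either $v$ has bounded paths, or $\sum_k2^{-k\gamma/2}\|\alpha\ind_{\Delta_k}\|<\infty$ a.s.
\end{itemize}
\end{itemize}

Every strategy with bounded paths satisfies ($\mathbf H_1$). If the paths belong to $L^p$ with $p>2$, then i) holds with $\gamma=1-2/p$. Condition ii) holds if $\alpha$ has square integrable paths, and also for the insider who knows $B_1$ (Example \ref{ex:bridge}). It is needed only for the drift.

\begin{lemma}\label{lem:drift}
Under $(\mathbf H_\gamma)$, almost surely, $\int_0^1|v\alpha|\,ds<\infty$ and $\int_0^1|A_\eps v-v|\,|\alpha|\,ds\to0$ as $\eps\downarrow0$.
\end{lemma}

\begin{proof}
For bounded paths, use Lebesgue's differentiation theorem and dominated convergence. In the other case, note that $A_\eps v$ is an average of translates of $v$. Hence $\|\ind_{\Delta_k}A_\eps v\|\le K2^{-k\gamma/2}$ for all $\eps\ge0$. The Cauchy--Schwarz inequality on each $\Delta_k$ gives the first claim, and also
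$$
\int_0^1|A_\eps v-v|\,|\alpha|\,ds\le\sum_k\min\big(2K2^{-k\gamma/2},\|A_\eps v-v\|\big)\,\|\alpha\ind_{\Delta_k}\|\longrightarrow0 .\qedhere
$$
\end{proof}

It remains to study $M^\eps=\int_0^\cdot A_\eps v\,d\tilde B$ for $\eps\in[0,1]$. For $\eps>0$, we use the jointly continuous version given by \eqref{eq:I} with $\tilde B$ in place of $B$. Identity \eqref{eq:I} remains valid when $\eps$ is a $\mathcal G_0$-measurable random variable. So, for $\mathcal G_0$-measurable $\eps,\eta$ and constants $x,y>0$, the exponential inequality for continuous local martingales yields
\begin{equation}\label{eq:exp}
P\big(\|M^\eps-M^\eta\|_\infty\ge x,\ \|A_\eps v-A_\eta v\|\le y\big)\le2e^{-x^2/(2y^2)} .
\end{equation}

For $f\in H$ with unitary Fourier transform $\hat f$, define
$$
S_f(\eps)=\frac1{1+\|f\|^2}\int_\R\frac{\eps|\xi|}{1+\eps|\xi|}\,|\hat f(\xi)|^2d\xi .
$$
This function is continuous in $(f,\eps)$ and nondecreasing in $\eps$, with $S_f(0)=0$ and $S_f\le1$. For an interval $C=[\eta,\eps]$, we write $S_f(C)=S_f(\eps)-S_f(\eta)$.

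\begin{lemma}[cf.\ \cite{LW}]\label{lem:spec}
For $f\in H$ and $0\le\eta\le\eps$, we have
$$\|A_\eps f-A_\eta f\|^2\le72\,(1+\|f\|^2)\,S_f([\eta,\eps]).$$
\end{lemma}

\begin{proof}
The Fourier multiplier of $A_\eps$ is $\varphi(\eps\xi)$, where $\varphi(x)=\int_0^1e^{-ixs}ds$ and $\varphi(-x)=\overline{\varphi(x)}$. By Plancherel's theorem, it suffices to show that
$$
|\varphi(y)-\varphi(x)|^2\le\frac{72\,(y-x)}{(1+x)(1+y)},\qquad0\le x\le y .
$$
We have $x\varphi'(x)=e^{-ix}-\varphi(x)$, so both $|\varphi(x)|$ and $|\varphi'(x)|$ are at most $\min(1,2/x)\le3/(1+x)$. If $y-x\le1$, the left-hand side is at most $9(y-x)/(1+x)^2$, and $1+y\le2(1+x)$. If $y-x\ge1$, it is at most $36/(1+x)^2$, and $1+y\le2(y-x)(1+x)$. The inequality follows in both cases.
\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1]$. Let $v$ be a strategy that satisfies $(\mathbf H_\gamma)$ and has memory at most $\Lambda$ on an event $\Omega'$. If
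\begin{equation}\label{eq:test}
\int_0^1\sqrt{\Lambda(h)}\;h^{\gamma/2-1}\,dh<\infty,
\end{equation}
then $v$ is pathwise forward integrable on $\Omega'$. In particular, \eqref{eq:test1} is sufficient when $v$ has bounded paths.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:drift}, we must show that $\|M^\eps-M^0\|_\infty\to0$ a.s.\ on $\Omega'$. Since $\Lambda$ is monotone, \eqref{eq:test} is equivalent to
\begin{equation}\label{eq:series}
\sum_n2^{-n\gamma/2}\sqrt{\Lambda(2^{-n})}<\infty .
\end{equation}

\emph{Step 1: nets that are known at time zero.} Fix $n\ge1$. Put $h=2^{-n}$ and $J_i=[ih,(i+1)h)$ for $0\le i<2^n$. Define
$$
\Phi_n(\eps)=\eps+\sum_{j=1}^{2^n-1}\int_HS_{f\ind_{J_j}}(\eps)\,\nu_{(j-1)h,h}(df),\qquad\eps\in[0,1].
$$
This function is $\mathcal G_0$-measurable, continuous and strictly increasing, with $\Phi_n(0)=0$ and $\Phi_n(1)\le h^{-1}e^{\Lambda(h)}$. Let
$$
N_n=\lceil h^{-9}e^{\Lambda(h)}\rceil,\qquad\eps_{n,k}=\Phi_n^{-1}\big(k\Phi_n(1)/N_n\big),\quad0\le k\le N_n .
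$$
These points are $\mathcal G_0$-measurable, and we denote their set by $D_n$. On each cell $C_k=[\eps_{n,k-1},\eps_{n,k}]$, the function $\Phi_n$ increases by at most $h^8$. Therefore $C_k$ has length at most $h^8$, and
\begin{equation}\label{eq:cell}
\sum_{j=1}^{2^n-1}\int_HS_{f\ind_{J_j}}(C_k)\,\nu_{(j-1)h,h}(df)\le h^8 .
\end{equation}

\emph{Step 2: the strategy does not return to a cell.} Say that $i$ is \emph{active} for $C_k$ if $S_{v\ind_{J_i}}(C_k)>h^3$, and call this event $\Gamma_{i,k}$. Since $S_f\le1$, each $i$ is active for at most $h^{-3}$ cells. Thus $\sum_{i,k}\ind_{\Gamma_{i,k}}\le h^{-4}$.

Let $E_n$ be the event that some cell has two active indices $i$ and $j$ with $j\ge i+2$. For such indices, $\Gamma_{i,k}\in\mathcal G_{(j-1)h}$. Moreover, Markov's inequality and Remark \ref{rem:mem}.ii) give
$$
P\big(\Omega'\cap\Gamma_{j,k}\,\big|\,\mathcal G_{(j-1)h}\big)\le h^{-3}\int_HS_{f\ind_{J_j}}(C_k)\,\nu_{(j-1)h,h}(df).
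$$
We multiply by $\ind_{\Gamma_{i,k}}$, take expectations, and sum over $j$ using \eqref{eq:cell}. This leads to
$$
P(\Omega'\cap E_n)\le\sum_{i,k}\sum_{j\ge i+2}P(\Omega'\cap\Gamma_{i,k}\cap\Gamma_{j,k})\le h^5\sum_{i,k}P(\Gamma_{i,k})\le h=2^{-n} .
$$
By the Borel--Cantelli lemma, a.s.\ on $\Omega'$ only finitely many $E_n$ occur.

Outside $E_n$, every cell has at most two active indices. Take $\eps,\eta$ in the same cell and write $(A_\eps-A_\eta)v=\sum_i(A_\eps-A_\eta)(v\ind_{J_i})$. An active term has norm at most $2Kh^{\gamma/2}$, by ($\mathbf H_\gamma$).i). Any other term has norm at most $9(1+K)h^{3/2}$, by Lemma \ref{lem:spec}. There are $h^{-1}$ terms and $\gamma\le1$, so
\begin{equation}\label{eq:diam}
\|A_\eps v-A_\eta v\|\le13\,(1+K)\,2^{-n\gamma/2}.
\end{equation}

\emph{Step 3: chaining.} Fix a positive integer $K_0$ and set
$$
y_n=26\,(1+K_0)\,2^{-n\gamma/2},\qquad x_n=y_n\sqrt{6\log(N_{n+1}+1)} .
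$$
Then $\sum_nx_n<\infty$ by \eqref{eq:series}. The set $D_n\times D_{n+1}$ contains at most $(N_{n+1}+1)^2$ pairs. By \eqref{eq:exp}, the probability that one of them satisfies both $\|A_\eps v-A_\eta v\|\le y_n$ and $\|M^\eps-M^\eta\|_\infty\ge x_n$ is at most $2/(N_{n+1}+1)\le2^{-n}$. Almost surely, this happens for only finitely many $n$.

Let $\pi_n(\eps)$ be the largest point of $D_n$ that does not exceed $\eps$. We apply \eqref{eq:diam} to the pair $(\eps,\pi_n(\eps))$ at level $n$, and to $(\eps,\pi_{n+1}(\eps))$ at level $n+1$. It follows that, a.s.\ on $\Omega'\cap\{K\le K_0\}$, there is $n_0$ such that for all $n\ge n_0$ and all $\eps\in(0,1]$,
$$
\|A_{\pi_{n+1}(\eps)}v-A_{\pi_n(\eps)}v\|\le y_n,\qquad\text{and hence}\qquad\|M^{\pi_{n+1}(\eps)}-M^{\pi_n(\eps)}\|_\infty\le x_n .
$$
For $\eps>0$ we have $\pi_m(\eps)\to\eps$, so $M^{\pi_m(\eps)}\to M^\eps$ uniformly, by continuity. If $0<\eps<\eps_{n,1}$, then $\pi_n(\eps)=0$. Consequently,
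$$
\sup_{0<\eps<\eps_{n,1}}\|M^\eps-M^0\|_\infty\le\sum_{m\ge n}x_m,\qquad n\ge n_0 .
$$
The right-hand side tends to zero and $K_0$ is arbitrary, which finishes the proof.
\end{proof}

When nothing is known about the memory, a very small amount of regularity is enough. Write $\varpi_v(\delta)=\sup_{|r|\le\delta}\|v(\cdot-r)-v\|$.

\begin{theorem}\label{thm:mod}
Let $v$ be a strategy such that $\varpi_v(\delta)\sqrt{\log\log(1/\delta)}\to0$ a.s.\ as $\delta\downarrow0$. Suppose that $v$ has bounded paths or that $\alpha$ has square integrable paths. Then $v$ is pathwise forward integrable.
\end{theorem}

\begin{proof}
The drift term converges, by Lemma \ref{lem:drift} in the first case and by the Cauchy--Schwarz inequality in the second. For $0<\eta<\eps$, the operator $A_\eps-A_\eta$ is convolution with a function that is supported in $[0,\eps]$, has integral zero, and has $L^1$ norm $2(\eps-\eta)/\eps$. Thus
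$$
\|A_\eps v-A_\eta v\|\le\frac{2(\eps-\eta)}{\eps}\,\varpi_v(\eps),\qquad\text{and also}\qquad\|A_\eps v-v\|\le\varpi_v(\eps).
$$
Let $k\ge3$. For $j\ge1$, divide $[2^{-k-1},2^{-k}]$ into $2^j$ equal intervals, and call the endpoints of each one a pair of level $j$. The only pair of level $0$ is $(0,2^{-k-1})$. Every pair $(\eta,\eps)$ of level $j$ satisfies $\|A_\eps v-A_\eta v\|\le2^{1-j}\varpi_v(2^{-k})$.

Fix $c>0$, and apply \eqref{eq:exp} to these pairs with
$$
y_{k,j}=\frac{2^{1-j}c}{\sqrt{\log k}},\qquad x_{k,j}=y_{k,j}\sqrt{4\log k+2j}.
$$
For a given $k$, the probabilities add up to at most $2k^{-2}\sum_j(2/e)^j$, which is summable in $k$. Moreover, $\varpi_v(2^{-k})\le c/\sqrt{\log k}$ for large $k$. Hence, a.s.\ for large $k$, every pair of level $j$ satisfies $\|M^\eps-M^\eta\|_\infty\le x_{k,j}$. Approximating $\eps\in[2^{-k-1},2^{-k})$ from the left by the division points, we obtain
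$$
\|M^\eps-M^0\|_\infty\le\sum_{j\ge0}x_{k,j}\le c\sum_{j\ge0}2^{1-j}\sqrt{4+2j}.
$$
It remains to let $c$ tend to zero along a sequence.
\end{proof}

\section{A converse-type result for the convergence theorem}\label{sec:conv}

Throughout this section, $\mathbf G=\mathbf F$ and $\alpha=0$. The operator $A_\eps$ keeps the oscillations that are slower than $\eps$ and erases the faster ones. We construct a strategy that trades at varying frequencies. It chooses them so that, at the end, all its winning trades are slower than all its losing trades.

A \emph{search} is specified by an integer $R\ge2$, real amplitudes $c_1,\dots,c_n$, and intervals $J_j=[s_j,s_j+l_j]\subset[0,1]$, $1\le j\le n$, with $l_j>0$ and $s_j+l_j\le s_{j+1}$. For $1\le k<2^n$, put
$$
\psi_{j,k}(t)=\ind_{J_j}(t)\sin\big(2\pi R^{2k}(t-s_j)/l_j\big).
$$
For $j=1,\dots,n$, define recursively
$$
k_j=\sum_{i<j}b_i2^{n-i}+2^{n-j},\qquad\xi_j=\int_0^1\psi_{j,k_j}\,dB,\qquad b_j=\ind_{\{\xi_j>0\}} .
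$$
The strategy of the search is $w=\sum_jc_j\psi_{j,k_j}$. Since $k_j$ is $\mathcal F_{s_j}$-measurable, $w$ is adapted, and the $\xi_j$ are independent with laws $N(0,l_j/2)$. The random integer $q^*=\sum_{i\le n}b_i2^{n-i}$ satisfies
\begin{equation}\label{eq:binary}
k_j\le q^*\quad\Longleftrightarrow\quad\xi_j>0 .
\end{equation}
Indeed, $q^*-k_j=(b_j-1)2^{n-j}+\sum_{i>j}b_i2^{n-i}$, and the last sum lies in $[0,2^{n-j})$.

We attach four deterministic numbers to the search:
\begin{gather*}
a=\|w\|=\Big(\frac12\sum_jc_j^2l_j\Big)^{1/2},\qquad g=\E\sum_jc_j\xi_j^+=\frac1{2\sqrt\pi}\sum_jc_j\sqrt{l_j},\\
\kappa=1+2\pi\sum_j\frac{|c_j|}{l_j},\qquad\lambda=\kappa R^{2^{n+1}} .
\end{gather*}
Its \emph{scales} are $\eps_q=R^{-2q-1}$, $0\le q<2^n$. They belong to $[R/\lambda,1/R]$.

The function $\psi_{j,k}$ is Lipschitz on $\R$ with constant $2\pi R^{2k}/l_j$, and it has a primitive with values in $[0,R^{-2k}]$. Therefore
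$$
\|A_\eps\psi_{j,k}-\psi_{j,k}\|_\infty\le2\pi R^{2k}\eps/l_j,\qquad\|A_\eps\psi_{j,k}\|_\infty\le R^{-2k}/\eps .
$$
It follows that $w$ is $\lambda$-Lipschitz and that
\begin{equation}\label{eq:three}
\|A_\eps w-w\|_\infty\le\lambda\eps,\qquad\|A_\eps w\|_\infty\le\frac{\kappa}{R^2\eps},\qquad\Big\|A_{\eps_q}w-\sum_{j:\,k_j\le q}c_j\psi_{j,k_j}\Big\|_\infty\le\frac\kappa R .
\end{equation}

We now add up a sequence of searches, whose data carry an index $m\ge1$. The intervals of different searches may overlap.

\begin{prop}\label{prop:search}
Suppose that $\sum_ma_m<\infty$ and that
\begin{equation}\label{eq:growth}
R_m\ge2^{m+n_m}\Big(\kappa_m+\sum_{i<m}\lambda_i\Big),\qquad m\ge1 .
\end{equation}
Let $v=\sum_mw_m$, and let $e_m=\eps_{m,q^*_m}$, so that $0<e_m\le2^{-m}$. Then
$$
I_1^{e_m}(v)-g_m\longrightarrow\int_0^1v\,dB\qquad\text{a.s.}
$$
\end{prop}

\begin{proof}
For a deterministic integer $0\le q<2^{n_m}$, consider the adapted process
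$$
r_{m,q}=A_{\eps_{m,q}}v-\sum_{i<m}w_i-\sum_{j:\,k_{m,j}\le q}c_{m,j}\psi_{m,j,k_{m,j}} .
$$
We apply the three bounds in \eqref{eq:three} to the earlier searches, the later searches and the $m$-th search, respectively. By \eqref{eq:growth}, $\kappa_i\lambda_m/R_i^2\le2^{-i}$ for $i>m$. Hence
$$
\|r_{m,q}\|_\infty\le\frac1{R_m}\Big(\sum_{i<m}\lambda_i+\sum_{i>m}\frac{\kappa_i\lambda_m}{R_i^2}+\kappa_m\Big)\le2^{1-m-n_m}.
$$
Let $\rho_m=\max_q|\int_0^1r_{m,q}\,dB|$. Bounding the maximum by a sum and using the It\^o isometry, we get $\E\rho_m\le2^{1-m}$. So $\rho_m\to0$ a.s. By \eqref{eq:I}, almost surely and for all $q$ simultaneously,
$$
\Big|I_1^{\eps_{m,q}}(v)-\sum_{i<m}\int_0^1w_i\,dB-\sum_{j:\,k_{m,j}\le q}c_{m,j}\xi_{m,j}\Big|\le\rho_m .
$$
We may therefore take $q=q_m^*$. By \eqref{eq:binary}, the last sum becomes $\sum_jc_{m,j}\xi_{m,j}^+$. Finally, both $\E|\sum_jc_{m,j}\xi_{m,j}^+-g_m|$ and $\E|\int_0^1w_m\,dB|$ are at most $a_m$. Thus $\sum_jc_{m,j}\xi^+_{m,j}-g_m\to0$ and $\sum_{i<m}\int_0^1w_i\,dB\to\int_0^1v\,dB$ a.s.
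\end{proof}

Observe that $a_m$, $g_m$ and $\kappa_m$ do not depend on the integers $R_i$. Once the intervals and amplitudes are given, \eqref{eq:growth} can therefore be achieved by choosing $R_1,R_2,\dots$ in turn.

\begin{theorem}\label{thm:conv}
Let $\gamma\in(0,1]$, and let $\Lambda:(0,1]\to[0,\infty)$ be a nonincreasing function for which the integral in \eqref{eq:test} diverges. Then there is a strategy $v$ for the filtration $\mathbf F$ that satisfies $(\mathbf H_\gamma)$, has memory at most $\Lambda$, and is such that
$$
\liminf_{\eps\downarrow0}I_1^\eps(v)=-\infty\quad\text{and}\quad\limsup_{\eps\downarrow0}I_1^\eps(v)=+\infty\qquad\text{a.s.}
$$
If $\gamma=1$, then $v$ can be taken continuous, with $|v|\le1$.
\end{theorem}

\begin{proof}
Put $p_i=\lfloor\Lambda(2^{-i})\rfloor$ for $i\ge0$, and $d_i=p_i-p_{i-1}\ge0$ for $i\ge1$. The series \eqref{eq:series} diverges, and $\sqrt{\Lambda(2^{-i})}\le\sqrt{p_0+1}+\sum_{1\le r\le i}\sqrt{d_r}$. Exchanging the order of summation shows that $\sum_i2^{-i\gamma/2}\sqrt{d_i}=\infty$. We can thus split the positive integers into consecutive finite sets $T_1,T_2,\dots$ with
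$$
\sum_{i\in T_m}2^{-i\gamma/2}\sqrt{d_i}\ge4^m .
$$
For each $i\in T_m$ with $d_i\ge1$, divide $\Delta_i$ into $d_i$ equal intervals, and give them the amplitude $(-2)^{-m}2^{i(1-\gamma)/2}$. These intervals and amplitudes form the $m$-th search. We have
$$
a_m^2\le4^{-m}\sum_{i\ge1}2^{-i\gamma},\qquad g_m=\frac{(-2)^{-m}}{2\sqrt{2\pi}}\sum_{i\in T_m}2^{-i\gamma/2}\sqrt{d_i}.
$$
So $\sum_ma_m<\infty$ and $(-1)^mg_m\to\infty$. Choose the $R_m$ as in \eqref{eq:growth}. Proposition \ref{prop:search} then gives the two limits for $v=\sum_mw_m$.

For $t\in\Delta_i$ with $i\in T_m$, we have $|v_t|\le2^{-m}(1-t)^{(\gamma-1)/2}$. Hence ($\mathbf H_\gamma$) holds with $K^2=1/\gamma$. If $\gamma=1$, the same bound shows that $|v|\le1$ and that $v$ is continuous, including at $t=1$.

It remains to bound the memory. Let $t+h\le1$, and let $N$ be the number of intervals, over all the searches, whose left endpoint is smaller than $t$. These intervals lie in sets $\Delta_i$ with $2^{-i}>h$. Thus
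$$
N\le\sum_{i\ge1:\ 2^{-i}>h}d_i\le\Lambda(h).
$$
For $\mathbf b\in\{0,1\}^N$, repeat the construction with the bits of these $N$ intervals set equal to $\mathbf b$, and call the result $v^{\mathbf b}$. This process depends only on the increments of $B$ after $t$, so it is independent of $\mathcal F_t$. Almost surely, $v$ coincides with one of the $v^{\mathbf b}$. Therefore \eqref{eq:mem} holds when $\nu_{t,h}$ is the sum of the laws of the $v^{\mathbf b}\ind_{[t+h,1]}$. This measure has mass $2^N\le e^{\Lambda(h)}$.
\end{proof}

The same construction shows that Theorem \ref{thm:mod} is sharp.

\begin{theorem}\label{thm:modconv}
There are a constant $C$ and a bounded $\mathbf F$-adapted strategy $v$ with the following properties. For all small $\delta$ and all $s,t\in\R$ with $|t-s|\le\delta$,
$$
|v_t-v_s|\le\frac{C}{\sqrt{\log\log(1/\delta)}},
$$
and, almost surely, $I^\eps_1(v)$ has no limit as $\eps\downarrow0$.
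\end{theorem}

\begin{proof}
For the $m$-th search, divide $[0,1]$ into $n_m$ equal intervals, take all amplitudes equal to $(-1)^mn_m^{-1/2}$, and let $R_m=4^{n_m}$. Then
$$
a_m=(2n_m)^{-1/2},\qquad g_m=\frac{(-1)^m}{2\sqrt\pi},\qquad\kappa_m=1+2\pi n_m^{3/2} .
$$
Choose the $n_m$ recursively, so large that \eqref{eq:growth} holds, $n_{m}\ge4n_{m-1}$ and $\log\log\lambda_m\le n_m$. The last requirement can be met because $\log\log\lambda_m=n_m\log2+O(\log n_m)$. By Proposition \ref{prop:search}, the bounded strategy $v=\sum_mw_m$ has the two cluster values $\int_0^1v\,dB\pm1/(2\sqrt\pi)$.

If $|t-s|\le\delta$, then $|v_t-v_s|\le\sum_m\min(\lambda_m\delta,2n_m^{-1/2})$. Since $\lambda_{m+1}\ge2\lambda_m$, the terms with $\lambda_m\le\delta^{-1/2}$ add up to at most $2\delta^{1/2}$. For the other terms, $n_m\ge\log\log(\delta^{-1/2})$, so they add up to at most $4(\log\log(\delta^{-1/2}))^{-1/2}$.
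\end{proof}

\begin{rmk}
In both theorems the $R_m$ can be powers of $2$. The divergence then already occurs along the sequence $\eps=2^{-k}$.
\end{rmk}

\section{Application of the convergence theorem to feedback controls}\label{sec:app}

We return to a general filtration $\mathbf G$ satisfying \eqref{eq:dec}, and we let $L$ be a real $\mathcal G_0$-measurable random variable. The controlled equation of \cite{LPR} is
$$
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dB_t .
$$
Under a Borel feedback $u_t=\mathbf u(t,X_t,L)$, it takes the form
\begin{equation}\label{eq:loop}
dX_t=\beta_t\,dt+\varsigma(t,X_t,L)\,dB_t ,\qquad t\in[0,1],
\end{equation}
where $\varsigma$ is Borel and $\beta$ is $\mathbf G$-progressively measurable.

\begin{theorem}\label{thm:feedback}
Let $X$ be a real, continuous, $\mathbf G$-adapted solution of \eqref{eq:loop}. Assume that, almost surely, $\int_0^1(\alpha_t^2+\beta_t^2)\,dt<\infty$ and $t\mapsto|\varsigma(t,X_t,L)|$ is bounded and bounded away from zero. Let $f$ be a Borel function such that $v_t=f(t,X_t,L)$ satisfies $(\mathbf H_\gamma)$.i) for some $\gamma\in(0,1]$. Then $v$ is pathwise forward integrable.
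\end{theorem}

The choice $f=\varsigma$ shows that \eqref{eq:loop} itself holds with an almost sure forward integral.

In the proof we use the following fact (see Stroock and Varadhan \cite[Exercise 7.3.3 and Chapter 6]{SV}). In dimension one, the martingale problem without drift is well posed for every time-dependent Borel diffusion coefficient that is bounded and bounded away from zero. As for any well-posed problem, the solutions are strong Markov and depend measurably on the initial point and on a Borel parameter.

\begin{proof}
Fix a positive integer $N$. Let $\varsigma_N=\varsigma$ where $1/N\le|\varsigma|\le N$, and $\varsigma_N=1$ elsewhere. Put $\theta_t=\alpha_t+\beta_t/\varsigma(t,X_t,L)$ and
$$
\tau=1\wedge\inf\Big\{t:\ \int_0^t\theta_s^2ds\ge N\ \text{ or }\ \int_0^t|\varsigma-\varsigma_N|(s,X_s,L)\,ds>0\Big\}.
$$
The events $\Omega_N=\{\tau=1,\ \sup_t|X_t|\le N\}$ cover $\Omega$ up to a null set. By Girsanov's theorem, $W=\tilde B+\int_0^{\cdot\wedge\tau}\theta_sds$ is a $\mathbf G$-Brownian motion under a probability $Q$ equivalent to $P$. Under $Q$, the process $B$ has a decomposition \eqref{eq:dec} with square integrable drift, so ($\mathbf H_\gamma$) holds. The It\^o integrals are unchanged. By Theorem \ref{thm:main}, it suffices to prove that, under $Q$, the strategy $v$ has memory at most
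\begin{equation}\label{eq:log}
\Lambda(h)=\log\big(1+2N^2h^{-1/2}\big)\qquad\text{on }\Omega_N .
\end{equation}

Let $P^l_{t,x}$ be the law of the solution of $dZ_s=\varsigma_N(s,Z_s,l)\,dW_s$ with $Z_t=x$. Fix $0\le t<t+h\le1$, and let $\mu^l_x$ be the law of $Z|_{[t+h,1]}$ under $P^l_{t,x}$.

Up to time $\tau$, the process $X$ solves this equation with $l=L$. On an extension of the space, continue it after $\tau$ with the law $P^L_{\tau,X_\tau}$. The resulting process $X'$ solves the martingale problem on $[0,1]$ for the filtration generated by $\{\mathcal G_{s\wedge\tau}\}$ and $X'$. By uniqueness, its conditional law after time $t$, given the past in this filtration, is $P^L_{t,X'_t}$. Now $\mathcal G_t$ and $\mathcal G_{t\wedge\tau}$ agree on $\{\tau>t\}$, and $X'=X$ on $\{\tau=1\}$. Hence, for Borel $F\ge0$,
\begin{equation}\label{eq:markov}
\E_Q\big(\ind_{\Omega_N}F(X|_{[t+h,1]})\,\big|\,\mathcal G_t\big)\le\ind_{\{|X_t|\le N\}}\int F\,d\mu^L_{X_t}.
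\end{equation}

Next, start two independent solutions from $x$ and $y$ at time $t$, and let them move together once they meet. By the strong Markov property, this is a coupling of $P^l_{t,x}$ and $P^l_{t,y}$. Before the meeting time, their difference is a continuous martingale whose bracket grows at rate at least $2/N^2$. A time change and the reflection principle show that the probability of not meeting by time $t+h$ is at most $N|x-y|/\sqrt{\pi h}$. Thus the measure $(\mu_y^l-\mu_x^l)^+$ has mass at most $N|x-y|h^{-1/2}$.

For $-N\le x_0<\dots<x_k\le N$, each $\mu^l_{x_i}$ is dominated by
$$
\mu^l_{x_0}+\sum_{j=1}^k\big(\mu^l_{x_j}-\mu^l_{x_{j-1}}\big)^+,
$$
which has mass at most $1+2N^2h^{-1/2}$. Let $\mu^l$ be the least upper bound of the measures $\mu_x^l$ over rational $x\in[-N,N]$. It is an increasing limit of finite maxima of kernels on a Polish space. So it is measurable in $l$, and its mass obeys the same bound. By continuity in total variation, it dominates $\mu^l_x$ for every $x\in[-N,N]$.

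Finally, let $\nu_{t,h}$ be the image of $\mu^L$ under the map $z\mapsto f(\cdot,z_\cdot,L)\ind_{[t+h,1]}$, where a value outside $H$ is replaced by $0$. Then \eqref{eq:markov} gives \eqref{eq:log}, and the proof is complete.
\end{proof}

In higher dimensions, a crude bound on transition densities is enough.

\begin{prop}\label{prop:density}
Let $0<\vartheta<\gamma\le1$, and let $Z$ be a continuous $\mathbf G$-adapted process in $\R^d$ such that $(Z,L)$ is Markov with respect to $\mathbf G$. Suppose that there is a constant $C>0$ such that, whenever $t+2h\le1$, the conditional law of $Z_{t+h}$ given $\mathcal G_t$ has a density bounded by $\exp(Ch^{-\vartheta})$. If $f$ is Borel and $v_t=f(t,Z_t,L)$ satisfies $(\mathbf H_\gamma)$, then $v$ is pathwise forward integrable.
\end{prop}

\begin{proof}
Let $t+h\le1$ and $r=t+h/2$. The conditional law of $v\ind_{[t+h,1]}$ given $\mathcal G_r$ has the form $\Pi(Z_r,L;\cdot)$ for a probability kernel $\Pi$. On the event $\{\sup_s|Z_s|\le N\}$, inequality \eqref{eq:mem} therefore holds with
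$$
\nu_{t,h}=\exp\big(C(h/2)^{-\vartheta}\big)\int_{|z|\le N}\Pi(z,L;\cdot)\,dz .
$$
So $v$ has memory at most $C_Nh^{-\vartheta}$ on this event, for a constant $C_N$. Condition \eqref{eq:test} holds because $\vartheta<\gamma$. Apply Theorem \ref{thm:main} and let $N\to\infty$.
\end{proof}

We finish with two examples.

\begin{example}\label{ex:bridge}
Let $\mathbf G$ be the initial enlargement of $\mathbf F$ by $L=B_{T_1}$, where $T_1\ge1$. Given $L$, the process $B$ is a Brownian bridge, and $\alpha_t=(L-B_t)/(T_1-t)$. Since $\E\alpha_t^2=1/(T_1-t)$, we have $\E\|\alpha\ind_{\Delta_k}\|^2\le\log2$. Thus ($\mathbf H_\gamma$).ii) holds for every $\gamma$. If $t+2h\le1$, the conditional law of $B_{t+h}$ given $\mathcal G_t$ is Gaussian with variance
$$
h\,\frac{T_1-t-h}{T_1-t}\ge\frac h2 .
$$
So Proposition \ref{prop:density} applies to $Z=B$ with any $\vartheta\in(0,\gamma)$. Every Borel strategy $f(t,B_t,L)$ that satisfies ($\mathbf H_\gamma$).i) for some $\gamma$ is therefore pathwise forward integrable. In particular, this holds if its paths lie in $L^p$ for some $p>2$. The result includes $T_1=1$, where the information drift is not square integrable.
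\end{example}

\begin{example}
The case $T_1=1$ has a consequence in which no insider appears. Let $f\in L^2_{loc}(\R)$ be Borel, and put $Y_t=f(B_t)$. We claim that
$$
C^\eps_t=\frac1\eps\int_0^{(t-\eps)^+}(Y_{s+\eps}-Y_s)(B_{s+\eps}-B_s)\,ds
$$
converges almost surely as $\eps\downarrow0$, uniformly in $t\in[0,1]$.

Brownian local time $\ell^x_t$ is a.s.\ H\"older continuous of order $1/4$ in $t\in[0,1]$, uniformly in $x$ (Trotter \cite{Tr}). It vanishes for $x$ outside the range of $B$. Since
$$
\int_t^{t+h}Y_s^2ds=\int_\R f(x)^2\,(\ell^x_{t+h}-\ell^x_t)\,dx,
$$
the process $Y$ satisfies ($\mathbf H_{1/4}$).i). By Proposition \ref{prop:density} with $\mathbf G=\mathbf F$, the process $I^\eps(Y)$ converges uniformly a.s.

As in \cite{FPS}, we now reverse time. The process $\hat B_r=B_1-B_{1-r}$ is a Brownian motion, and $\hat Y_r=Y_{1-r}=f(\hat B_1-\hat B_r)$ is a feedback strategy of the insider who knows $\hat B_1$. By Example \ref{ex:bridge}, the approximations $\hat I^\eps$ of the integral of $\hat Y$ with respect to $\hat B$ also converge uniformly a.s. The substitution $r=1-s-\eps$ in the term containing $Y_{s+\eps}$ gives
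$$
C_t^\eps=\hat I_1^\eps-\hat I^\eps_{1-t}-I_t^\eps(Y)+\mathcal R^\eps_t ,
$$
where $\mathcal R^\eps_t$ consists of three integrals over intervals of length at most $\eps$. By the Cauchy--Schwarz inequality, each one is bounded by
$$
K\eps^{-3/8}\sup_{|s-s'|\le\eps}|B_s-B_{s'}|,
$$
with $s,s'\in[0,1]$. This bound tends to zero almost surely, which proves the claim.
\end{example}

\end{document}
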